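# The Sinkhorn Natural Gradient Has No Overparameterized Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn Natural Gradient (SiNG) is derived by minimizing a loss over the part of a small Sinkhorn ball that a generator can reach. We ask what happens when the generator stops being the bottleneck, and answer for the Sinkhorn loss with quadratic cost. The squared length of the natural gradient is at least $n^{(1-o(1))n}$ once the generator can approximate polynomial velocity fields of degree $n$, and this exponent is attained. Over the whole ball of radius $\epsilon$, the loss drops by $\epsilon^{(\omega+o(1))/\log\log(1/\epsilon)}$ instead of order $\sqrt\epsilon$, where $\omega$ is determined by the complex singularities of the Sinkhorn potentials. In dimension one, the optimal step behaves like a Gaussian quadrature rule. It has $(\frac12+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ atoms, asymptotically the fewest possible in the ball, and their locations follow the arcsine law whatever the target is.

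## 1 Introduction

Let $\alpha$ be a model distribution and $\beta$ a target on a ground set $\mathcal X\subseteq\mathbb R^q$. A step of steepest descent in the geometry of the Sinkhorn divergence $\mathcal S_\gamma$ solves

$$\alpha_\epsilon:=\operatorname*{argmin}_{\alpha'\in\mathcal M_1^+(\mathcal X)}\big\{\mathcal F(\alpha'):=\mathcal S_{\gamma_0}(\alpha',\beta)\big\}\quad\text{s.t.}\quad\mathcal S_\gamma(\alpha',\alpha)\le\epsilon.\tag{1}$$

The regularization parameters $\gamma_0,\gamma>0$ are fixed and may differ.

Shen et al. (2020) restrict (1) to nearby members of a family $\alpha_\theta=(T_\theta)_\sharp\mu$ and let $\epsilon\to0$. Write $F(\theta)=\mathcal F(\alpha_\theta)$, and let $\mathbf H$ be their Sinkhorn information matrix (SIM), the Hessian of $\theta\mapsto\mathcal S_\gamma(\alpha_\theta,\alpha)$ at the current parameter. They find that the loss decreases by $(1+o(1))\sqrt{2\epsilon\mathcal D}$ along the SiNG direction $\mathbf d$, where

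$$\mathcal D:=\nabla F^\top\mathbf H^{-1}\nabla F,\qquad\mathbf d=-\sqrt{2/\mathcal D}\;\mathbf H^{-1}\nabla F.\tag{2}$$

The method is invariant under reparameterization, so one expects a large generator to follow an intrinsic descent direction on the space of measures. The Fisher–Rao and Wasserstein natural gradients (Amari, 1998; Li and Montúfar, 2018) support this expectation. If $V$ is the first variation of the loss, their analogues of $\mathcal D$ are at most $\operatorname{Var}_\alpha V$ and $\int|\nabla V|^2d\alpha$, for every generator.

*What does SiNG do when the generator is no longer the bottleneck?* We show that the expectation fails, and that the answer is governed by the degree

$$m_\epsilon:=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

Suppose, for instance, that $\alpha$ has a density bounded below, and let $\beta\neq\alpha$ be arbitrary. Our contributions are the following.

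1. We determine the decrease achieved by (1) in every dimension. It equals $\exp(-(\omega+o(1))m_\epsilon)$ for a constant $\omega\in(0,\infty)$ that we identify. This exceeds every positive power of $\epsilon$.
2. We prove $\mathcal D\ge n^{(1-o(1))n}$ for any generator that approximates polynomial velocity fields of degree $n$, with a matching upper bound in dimension one. If the generator has an output bias, $\mathbf d$ corrects the mean of the model at speed at most $n^{-(1/2-o(1))n}$.
3. We determine the size of the support of $\alpha_\epsilon$. For $q=1$ it has $(\frac12+o(1))m_\epsilon$ points, which follow the arcsine law. In general its $(q-1)$-dimensional measure is $O(m_\epsilon)$, and this order is attained. When (1) is iterated, most iterates away from the translates of $\beta$ have support of size bounded independently of $\epsilon$.

**Notation:** The set $\mathcal X$ is compact and convex, has nonempty interior and contains $0$. The space $\mathcal M_1^+(\mathcal X)$ of probability measures carries the weak topology. We write $\|\cdot\|_{\mathcal X}$ for the supremum norm on $\mathcal X$, and $\langle\cdot,\cdot\rangle_\alpha$, $\|\cdot\|_\alpha$ for the inner product and norm of $L^2(\alpha)$. The real polynomials of degree at most $n$ form $\mathcal P_n$. Hausdorff measure is $\mathcal H^{q-1}$, so $\mathcal H^0$ counts points. The product $z\cdot y$ is bilinear on $\mathbb C^q$. Positive constants $c,C$ may change from line to line and depend on the fixed data, but not on $\epsilon$, the degree or the generator.

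## 2 Related Work on the Sinkhorn Geometry

Lavenant et al. (2024) extend SIM to a metric tensor on all measures and show that it is equivalent to a reproducing kernel norm. Lavenant, Luckhardt and Schmitzer (2026) compare the divergence locally with this tensor and its geodesic distance. Lemma 3.1 below is a finite-increment estimate of the same kind, and its lower bound follows Feydy et al. (2019).

The closest work is that of Hardion and Lavenant (2025), who study the proximal form of (1) for linear losses. They derive the optimality condition that we use, observe that the limiting equation involves a deconvolution, and prove that the flow is nevertheless well posed. We quantify this deconvolution through sharp asymptotics for the value and the minimizer of one step, and for the parametric natural gradient. To our knowledge, no such asymptotics were available.

Several of our tools have precedents. Analyticity forces discrete optimizers for amplitude-constrained channels (Smith, 1971), and Dytso et al. (2020) and Polyanskiy and Wu (2020) bound numbers of atoms by counting complex zeros. The scale $m_\epsilon$ is familiar from moment matching for Gaussian mixtures (Wu and Yang, 2020). Kokot and Luedtke (2025) construct measures with few atoms that are close to a given measure in Sinkhorn divergence. In (1), by contrast, nothing asks for few atoms. Node distributions of highly accurate quadrature rules were studied by Bloom, Lubinsky and Stahl (1993). We pass from zeros on lines to Hausdorff measure as in the theory of nodal sets (Donnelly and Fefferman, 1988; Han and Lin).

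## 3 Preliminaries

With the minimum taken over couplings of $\alpha$ and $\beta$, set

$$\mathrm{OT}_\gamma(\alpha,\beta)=\min_\pi\int|x-y|^2d\pi+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$
$$\mathcal S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta).$$

We use the following facts from Feydy et al. (2019). The divergence is jointly continuous, nonnegative, and zero only on the diagonal. There are potentials $(f,g)$, unique up to $(f+t,g-t)$, such that $\kappa(x,y)=e^{(f(x)+g(y)-|x-y|^2)/\gamma}$ satisfies

$$\int\kappa(x,\cdot)\,d\beta=\int\kappa(\cdot,y)\,d\alpha=1\qquad\text{for all }x,y\in\mathcal X.$$

The optimal plan is $\kappa\,\alpha\otimes\beta$, and $\mathrm{OT}_\gamma(\alpha,\beta)=\langle f,\alpha\rangle+\langle g,\beta\rangle$. Normalized potentials depend continuously on $(\alpha,\beta)$ in the supremum norm. In particular, $c\le\kappa\le C$ uniformly.

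**Potentials as Entire Functions.** Let $\Lambda_{\alpha,\beta}$ be the probability measure proportional to $e^{(g(y)-|y|^2)/\gamma}d\beta(y)$, and define

$$B_{\alpha,\beta}(z):=\int e^{2z\cdot y/\gamma}\,d\Lambda_{\alpha,\beta}(y),\qquad V_{\alpha,\beta}:=\gamma\log\frac{B_{\alpha,\alpha}}{B_{\alpha,\beta}}.$$

Then $f=|x|^2-\gamma\log B_{\alpha,\beta}$ up to a constant. The function $B_{\alpha,\beta}$ is entire, equals $1$ at $0$, is positive on $\mathbb R^q$, and is bounded by $e^{C|z|}$. It depends continuously on $(\alpha,\beta)$, locally uniformly on $\mathbb C^q$. For a signed measure $\sigma$, put

$$\|\sigma\|_\gamma^2:=\iint e^{2x\cdot y/\gamma}\,d\sigma\,d\sigma=\sum_{j\in\mathbb N^q}\frac{(2/\gamma)^{|j|}}{j!}\langle x^j,\sigma\rangle^2 .$$

This norm is dual to the Fock norm $\|\sum_j\phi_jz^j\|_{\mathbb F}^2=\sum_jj!\,(\gamma/2)^{|j|}|\phi_j|^2$, which satisfies $|\phi(z)|\le\|\phi\|_{\mathbb F}\,e^{|z|^2/\gamma}$.

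**Lemma 3.1.** *Let $\alpha,\alpha',\beta\in\mathcal M_1^+(\mathcal X)$ and $\sigma=\alpha'-\alpha$. With constants depending only on $\mathcal X$ and $\gamma$,*

$$c\Big\|\frac{\sigma}{B_{\alpha,\alpha}}\Big\|_\gamma^2\le\mathcal S_\gamma(\alpha',\beta)-\mathcal S_\gamma(\alpha,\beta)-\langle V_{\alpha,\beta},\sigma\rangle\le C\Big\|\frac{\sigma}{B_{\alpha,\alpha}}\Big\|_\gamma^2+C\Big\|\frac{\sigma}{B_{\alpha,\beta}}\Big\|_\gamma^2,\tag{3}$$

$$|B_{\alpha',\alpha'}(z)-B_{\alpha',\alpha}(z)|\le C\sqrt{\mathcal S_\gamma(\alpha',\alpha)}\;e^{|z|^2/\gamma}.\tag{4}$$

By (3), the divergence is strictly convex in each argument, so (1) has a unique solution. From now on $B:=B_{\alpha,\alpha}$ is computed with $\gamma$, while $B_1:=B_{\alpha,\alpha}$ and $B_2:=B_{\alpha,\beta}$ are computed with $\gamma_0$. The first variation of $\mathcal F$ at $\alpha$ is $V:=\gamma_0\log(B_1/B_2)$. Taking $\beta=\alpha$ in (3) gives

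$$\mathcal S_\gamma(\alpha',\alpha)\asymp\|(\alpha'-\alpha)/B\|_\gamma^2.\tag{5}$$

**The Singular Set.** Let $\Sigma\subset\mathbb C^q$ be the union of the irreducible hypersurfaces on which $B_1$ and $B_2$ vanish to different orders. It is closed and disjoint from $\mathbb R^q$. Off $\Sigma$, the quotient $B_1/B_2$ is holomorphic and nonzero.

**Lemma 3.2.** *If $\beta$ is not a translate of $\alpha$, then $\Sigma\neq\emptyset$. If $\Pi\not\equiv0$ is an entire multiple of $B_1B_2$, every neighborhood of a point of $\Sigma$ contains a loop $\mathcal L$ that avoids the zeros of $\Pi$ and satisfies $\oint_{\mathcal L}dV\neq0$.*

Both lemmas are proved in Appendix A. We measure the distance to $\Sigma$ with Siciak's extremal function, the supremum being over complex polynomials:

$$G(z):=\sup\Big\{\frac1n\log|P(z)|:\ n\ge1,\ \deg P\le n,\ \|P\|_{\mathcal X}\le1\Big\},\qquad\omega:=\min_\Sigma G.$$

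For a convex body, $G$ is continuous, vanishes exactly on $\mathcal X$, and tends to infinity (Klimek, 1991). For $[-1,1]$ it equals $\log|z+\sqrt{z^2-1}|$.

**Assumption 3.3.** *We have $\beta\ne\alpha$, and $\alpha$ gives mass at least $cr^C$ to every ball of radius $r\le1$ centered in $\mathcal X$.*

Under this assumption $\alpha$ has full support, so $\beta$ is not a translate of it. Hence $0<\omega<\infty$.

## 4 Steepest Descent in a Sinkhorn Ball

In this section we find the size of the decrease $\Delta_\epsilon:=\mathcal F(\alpha)-\mathcal F(\alpha_\epsilon)$.

**Theorem 4.1 (Decrease of the loss).** *Under Assumption 3.3,*

$$\lim_{\epsilon\to0}\frac{\log(1/\Delta_\epsilon)}{m_\epsilon}=\omega .$$

*Proof sketch.* By (5), the constraint pins down the moments of $\alpha'/B$ up to degree about $m_\epsilon$ and leaves the higher ones essentially free. The available decrease is therefore the error of approximating $VB$ by polynomials of that degree. Analyticity bounds this error from above. The matching lower bound holds because $V$ has a nonzero period around $\Sigma$, whereas a polynomial divided by $B$ has none. Appendix B gives the full proof. ∎

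**Remark 4.2.** The same value $\Delta_\epsilon$ is obtained, as a supremum, from any family of generators whose distributions are dense in $\mathcal M_1^+(\mathcal X)$. Indeed, $\mathcal F$ is continuous, and by convexity the open ball is dense in the closed one.

## 5 SiNG for Expressive Generators

We now let $\epsilon\to0$ first, as in (2), and then let the generator grow.

Let $\alpha_0=\alpha$. Assume that $\theta\mapsto T_\theta(z)$ is Lipschitz near $0$, uniformly in $z$, and differentiable at $0$ for $\mu$-almost every $z$. The measures $\alpha_\theta$ may leave $\mathcal X$. As in Shen et al. (2020), assume that $\mathbf H$ exists and is positive definite. A parameter direction $h$ induces the velocity field

$$v_h(x):=\mathbb E\big[\nabla_\theta T_0(Z)\,h\mid T_0(Z)=x\big],\qquad Z\sim\mu.$$

These fields form a subspace $\mathcal T\subset L^2(\alpha;\mathbb R^q)$. We say that the generator *resolves degree $n$* if

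$$\operatorname{dist}_{L^2(\alpha)}(W,\mathcal T)\le\|W\|_\alpha/n\qquad\text{for all }W\in\mathcal P_n^q.$$

Any sequence of generators whose spaces $\mathcal T$ become dense eventually resolves each fixed degree.

**Theorem 5.1 (Divergence of the natural gradient).** *Let Assumption 3.3 hold.*

*(i) For each $\delta>0$ there is an $n_0$, independent of the generator, such that every generator resolving a degree $n\ge n_0$ has $\mathcal D\ge n^{(1-\delta)n}$.*

*(ii) If $q=1$ and $T_\theta=T_0+\sum_{j=0}^n\theta_jT_0^{\,j}$, then $\mathcal D=n^{(1+o(1))n}$.*

*(iii) If the parameters include an additive output bias, the velocity of the mean along $\mathbf d$ is*

$$\int v_{\mathbf d}\,d\alpha=\sqrt{2/\mathcal D}\,\Big(\int x\,d\beta-\int x\,d\alpha\Big).$$

The proof is in Appendix C. Since $\mathcal D$ is the squared SIM length of $\mathbf H^{-1}\nabla F$, the natural gradient is unbounded in the Sinkhorn metric. By (iii), normalizing it leaves a direction that hardly corrects even the mean.

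**Remark 5.2.** Theorems 4.1 and 5.1 meet at the same degree. If $n\ge(1+\delta)m_\epsilon$ and $\epsilon$ is small, the predicted decrease $\sqrt{2\epsilon\mathcal D}$ exceeds the entire loss. So the expansion behind (2) can only be accurate for radii $\epsilon\le n^{-(1-o(1))n}$.

## 6 Support of the Steepest Descent Step

Here we describe the minimizer of (1). The key estimate is that a step can have a large support only if it decreases the loss by much more than $\sqrt\epsilon$. It requires no regularity of $\alpha$.

**Proposition 6.1.** *Let $\mathcal K\subset\mathcal M_1^+(\mathcal X)$ be compact and contain no translate of $\beta$. There are $\epsilon_0,C>0$ such that for all $\alpha\in\mathcal K$ and $\epsilon\le\epsilon_0$, the quantity $N:=\mathcal H^{q-1}(\operatorname{supp}\alpha_\epsilon)$ is finite and*

$$N\log N\le C(1+\log\Gamma),\qquad\Gamma:=1+\Delta_\epsilon/\sqrt\epsilon .$$

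*If $q=1$, then moreover $N\log N\le\log\Gamma+CN$.*

**Theorem 6.2 (Gaussian quadrature law).** *Let Assumption 3.3 hold and let $\epsilon\to0$.*

*(i) Let $\mathcal X=[-1,1]$. Every measure in the ball has more than $m_\epsilon/2$ support points, and $\alpha_\epsilon$ has $N=(\frac12+o(1))m_\epsilon$ of them. Denoting these by $x_1,\dots,x_N$, we have the weak convergence*

$$\frac1N\sum_{i=1}^N\delta_{x_i}\longrightarrow\frac{dx}{\pi\sqrt{1-x^2}}.$$

*(ii) In every dimension, $\mathcal H^{q-1}(\operatorname{supp}\alpha_\epsilon)\le Cm_\epsilon$. If $\mathcal X$ is the unit ball and $\alpha,\beta$ are radial, then also $\mathcal H^{q-1}(\operatorname{supp}\alpha_\epsilon)\ge cm_\epsilon$.*

In (i), $\alpha_\epsilon/B$ is an $N$-point rule that integrates polynomials of degree $(2-o(1))N$ against $\alpha/B$ with superexponentially small error; see (9). Gauss's rule is exact up to degree $2N-1$. Neither the leading constant nor the limiting law depends on $\alpha$, $\beta$, $\gamma$ or $\gamma_0$.

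Since the decreases along a trajectory have a bounded sum, Proposition 6.1 also controls the later iterates.

**Corollary 6.3.** *Let $\alpha^{t+1}$ solve (1) with center $\alpha^t$ and a fixed radius $\epsilon\le\epsilon_0$. For $\mathcal K$ as above and all $s\ge C$,*

$$\#\big\{t:\ \alpha^t\in\mathcal K,\ \mathcal H^{q-1}(\operatorname{supp}\alpha^{t+1})\ge s\big\}\le\epsilon^{-1/2}s^{-cs}.$$

*If $\alpha^0$ is not a translate of $\beta$, one such $\mathcal K$, independent of $\epsilon$, contains the first $c\,\epsilon^{-1/2}$ iterates.*

In dimension one, therefore, all but a fraction $Cs^{-cs}$ of these iterates have fewer than $s$ atoms, however small the steps are. The proofs for this section are in Appendix D.

## 7 Broader Impact

This work is theoretical. It shows that the finite capacity of the generator is an essential regularizer for SiNG, and that unrestricted descent in this geometry passes through highly concentrated distributions. The results concern the quadratic cost, fixed regularization and the exact population SIM. They do not cover learned costs, damping or truncated conjugate gradient solves.

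## A Appendix on the Preliminaries

### A.1 Proof of Lemma 3.1

Let $(\tilde f,\tilde g)$ and $\kappa$ belong to the pair $(\alpha,\beta)$. Let $(f,f)$ and $(f',f')$ be the symmetric potentials of $(\alpha,\alpha)$ and $(\alpha',\alpha')$, which are uniformly bounded. The middle term of (3) is $R_1+R_2$, where

$$R_1=\mathrm{OT}_\gamma(\alpha',\beta)-\langle\tilde f,\alpha'\rangle-\langle\tilde g,\beta\rangle,\qquad R_2=\langle f-f',\alpha'\rangle .$$

**Bounding $R_1$.** We have $R_1=\gamma\min_\pi\mathrm{KL}(\pi\|\kappa\,\alpha'\otimes\beta)$ over couplings of $\alpha'$ and $\beta$. The reference measure is a probability measure and $\kappa\ge c$, so $0\le R_1\le C$.

Put $r(y)=\int\kappa(x,y)\,d\sigma(x)$, so that $\int r\,d\beta=0$. The kernel $\kappa(x,y)$ is a bounded function of $y$ times $e^{2x\cdot y/\gamma}/B_{\alpha,\beta}(x)$. Hence $\|r\|_{\mathcal X}\le C\|\sigma/B_{\alpha,\beta}\|_\gamma$.

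If $\|r\|_{\mathcal X}\le\min\kappa$, then $(\kappa(x,y)-r(y))\,\alpha'\otimes\beta$ is a coupling. Bounding its KL divergence by its $\chi^2$ divergence gives $R_1\le C\|r\|_{\mathcal X}^2$. Otherwise, the same bound follows from $R_1\le C$.

**Bounding $R_2$.** Let $\langle\cdot,\cdot\rangle_k$ be the inner product of measures for the kernel $k(x,y)=e^{-|x-y|^2/\gamma}$. Put $a=e^{f/\gamma}\alpha$ and $a'=e^{f'/\gamma}\alpha'$. Then $k*a=e^{-f/\gamma}$ and $\|a\|_k=1$, and likewise for $a'$. Using $e^t\ge1+t$, and writing $\pi'$ for the optimal plan of $(\alpha',\alpha')$,

$$\langle a,a'\rangle_k=\int e^{(f'-f)/\gamma}d\alpha'\ge1-\frac{R_2}\gamma,\qquad\|e^{f/\gamma}\alpha'\|_k^2=\int e^{((f-f')\oplus(f-f'))/\gamma}d\pi'\ge1+\frac{2R_2}\gamma .$$

Since $\langle e^{f/\gamma}\alpha',a\rangle_k=1$, it follows that

$$\tfrac\gamma2\|a-a'\|_k^2\le R_2\le\tfrac\gamma2\|e^{f/\gamma}\sigma\|_k^2.$$

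Next, $\|e^{-f/\gamma}-e^{-f'/\gamma}\|_{\mathcal X}\le\|a-a'\|_k$, and $\|\cdot\|_k$ is dominated by total variation. The decomposition $e^{f/\gamma}\sigma=(a'-a)+(e^{f/\gamma}-e^{f'/\gamma})\alpha'$ therefore gives $\|e^{f/\gamma}\sigma\|_k\le C\|a-a'\|_k$.

Finally, $\|e^{f/\gamma}\sigma\|_k=\|e^{(f-|x|^2)/\gamma}\sigma\|_\gamma\asymp\|\sigma/B_{\alpha,\alpha}\|_\gamma$. This proves (3). The case $\beta=\alpha$ also yields

$$\|a-a'\|_k^2\le2\mathcal S_\gamma(\alpha',\alpha)/\gamma.\tag{6}$$

**Proof of (4).** Write $S=\mathcal S_\gamma(\alpha',\alpha)$. Now let $(\tilde f,\tilde g)$ and the optimal plan $\pi$ belong to $(\alpha',\alpha)$, normalized by $\langle\tilde g-f,\alpha\rangle=0$. The bounded function $s=((\tilde f-f')\oplus(\tilde g-f))/\gamma$ satisfies $\int s\,d\pi=S/\gamma$ and $\int e^{-s}d\pi=\langle a',a\rangle_k\le1$. Thus

$$c\,\|\tilde g-f\|_\alpha^2\le c'\!\int s^2\,d(\alpha'\otimes\alpha)\le\int(e^{-s}-1+s)\,d\pi\le S/\gamma .$$

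Together with (6), this gives $\|e^{\tilde g/\gamma}\alpha-a'\|_k\le C\sqrt S$.

Multiplying these two measures by $e^{-|y|^2/\gamma}$ gives multiples of $\Lambda_{\alpha',\alpha}$ and $\Lambda_{\alpha',\alpha'}$ at $\|\cdot\|_\gamma$-distance at most $C\sqrt S$. Their masses lie in $[c,C]$ and differ by at most that distance. Hence $\|\Lambda_{\alpha',\alpha}-\Lambda_{\alpha',\alpha'}\|_\gamma\le C\sqrt S$. Testing against $y\mapsto e^{2z\cdot y/\gamma}$ gives (4). ∎

### A.2 Proof of Lemma 3.2

If $\Sigma=\emptyset$, then $B_2=e^hB_1$ with $h$ entire and $h(0)=0$. On each complex line through $0$, the functions $B_1,B_2$ have exponential type and the same zeros. By Hadamard's factorization theorem, $h$ is linear on each such line. Therefore $h(z)=2b\cdot z/\gamma_0$, and $b$ is real because $B_2/B_1>0$ on $\mathbb R^q$.

It follows that $\Lambda_{\alpha,\beta}$ is $\Lambda_{\alpha,\alpha}$ shifted by $b$. The conditional laws of the two optimal plans given $x$ are proportional to $e^{2x\cdot y/\gamma_0}d\Lambda(y)$, so they differ by the same shift. Averaging over $x\sim\alpha$ shows that $\beta$ is a translate of $\alpha$.

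For the second claim, regular points of the hypersurface $\{\Pi=0\}$ are dense in each component of $\Sigma$. Take a small circle around such a point in a transversal complex line. Then $\oint dV$ is $2\pi i\gamma_0$ times the nonzero order of $B_1/B_2$ along that component. ∎

### A.3 Facts on polynomial approximation

The definition of $G$ gives the Bernstein–Walsh inequality $|P(z)|\le e^{nG(z)}\|P\|_{\mathcal X}$ for $P\in\mathcal P_n$. In particular, the coefficients of $P$ are at most $C^n\|P\|_{\mathcal X}$, so $\|P\|_{\mathbb F}\le(Cn)^{n/2}\|P\|_{\mathcal X}$.

Siciak's theorem (1962) states that if a real function $u$ on $\mathcal X$ extends holomorphically to $\{G<\omega\}$, then

$$\inf_{P\in\mathcal P_n}\|u-P\|_{\mathcal X}\le e^{-(\omega-o(1))n}.$$

This applies to $V$ times any real entire function. Indeed, $t\mathcal X\subseteq\mathcal X$ gives $G(tz)\le G(z)$ for $t\in[0,1]$. So $\{G<\omega\}$ is star-shaped, and $B_1/B_2$ has a holomorphic logarithm there.

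For $P\in\mathcal P_n$ we also have

$$\|\nabla P\|_{\mathcal X}\le Cn^2\|P\|_{\mathcal X},\qquad\|P\|_{\mathcal X}\le Cn^C\|P\|_{L^1(\alpha)}.\tag{7}$$

The first is Markov's inequality (Wilhelmsen, 1974). The second holds under Assumption 3.3, because by the first, $|P|\ge\|P\|_{\mathcal X}/2$ within distance $cn^{-2}$ of a maximum point.

If $u$ is entire with $|u(z)|\le Me^{A|z|^2}$, Cauchy's estimates at radius of order $\sqrt n$ show that its Taylor polynomial $u_n$ of degree $n$ satisfies

$$|u-u_n|+|\nabla(u-u_n)|\le M(C/n)^{n/2}\quad\text{on }\{|z|\le R\},\qquad C=C(A,R).\tag{8}$$

Finally, suppose $\mathcal S_\gamma(\alpha',\alpha)\le\epsilon$ and $\deg P\le m_\epsilon$. Then (5) and the bound on $\|P\|_{\mathbb F}$ give

$$|\langle P/B,\alpha'-\alpha\rangle|\le\rho_\epsilon\|P\|_{\mathcal X},\qquad\rho_\epsilon:=\sqrt\epsilon\,(Cm_\epsilon)^{m_\epsilon/2}=\Big(\frac{C}{\log\log(1/\epsilon)}\Big)^{m_\epsilon/2}.\tag{9}$$

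Thus $\rho_\epsilon$ decays faster than every exponential in $m_\epsilon$.

## B Appendix on the Decrease of the Loss

### B.1 A lower bound on approximation

**Lemma B.1.** *Let Assumption 3.3 hold and let $\Pi_0$ be $B$ or $BB_1B_2$. Fix $\omega'>\omega$ and $\delta,M>0$. For $P\in\mathcal P_n$ with $|P(0)|\le M$, put*

$$u=V-P/\Pi_0,\qquad\Pi=B_1B_2\Pi_0^2,\qquad W=\Pi\,\nabla u.$$

*For all large $n$, uniformly in $P$, we have $\|\nabla u\|_\alpha\ge e^{-\omega'n}$. Moreover, some real polynomial field $\tilde W$ of degree at most $(1+\delta)n$ satisfies $\|W-\tilde W\|_\alpha\le e^{-n}\|W\|_\alpha$.*

*Proof.* Choose $\omega<\omega_1<\omega_2<\omega'$, and decrease $\delta$ so that $(1+\delta)\omega_1<\omega_2$. Lemma 3.2 gives a loop $\mathcal L\subset\{G<\omega_1\}$ avoiding the zeros of $\Pi$. Since $P/\Pi_0$ is single-valued,

$$\oint_{\mathcal L}\frac{W\cdot dz}{\Pi}=\oint_{\mathcal L}dV\ne0 .$$

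Therefore $\max_{\mathcal L}|W|\ge c$, independently of $P$.

Expanding the derivative gives

$$W=\gamma_0\Pi_0^2(B_2\nabla B_1-B_1\nabla B_2)+(B_1B_2\nabla\Pi_0)\,P-(B_1B_2\Pi_0)\,\nabla P .$$

The three coefficients are fixed entire functions of exponential type. Replace each by its Taylor polynomial of degree $\lfloor\delta n\rfloor$ to obtain $\tilde W$.

Integrating $\nabla(P/\Pi_0)=\nabla V-W/\Pi$ from $0$ gives $\|P\|_{\mathcal X}\le C(1+\|W\|_{\mathcal X})$. On a fixed complex ball, $P$ and $\nabla P$ are at most $C^n\|P\|_{\mathcal X}$. By (8),

$$|W-\tilde W|\le r_n(1+\|W\|_{\mathcal X})\quad\text{on }\mathcal X\cup\mathcal L,\qquad\text{where }r_n^{1/n}\to0 .$$

The Bernstein–Walsh inequality for $\tilde W$ now gives $c\le Ce^{(1+\delta)\omega_1n}(\|W\|_{\mathcal X}+r_n)$. Hence $\|W\|_{\mathcal X}\ge e^{-\omega_2n}$ for large $n$, and then $\|W-\tilde W\|_{\mathcal X}\le e^{-2n}\|W\|_{\mathcal X}$.

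Applying (7) to $\tilde W$ yields $\|W\|_{\mathcal X}\le n^C\|W\|_\alpha$. Both claims follow, since $c\le\Pi\le C$ on $\mathcal X$. ∎

### B.2 Proof of Theorem 4.1

**Upper bound.** Let $P$ be a best approximation to $VB$ of degree $\lfloor m_\epsilon\rfloor$. Convexity, (9) and Siciak's theorem give

$$\Delta_\epsilon\le\langle V,\alpha-\alpha_\epsilon\rangle\le C\|VB-P\|_{\mathcal X}+C\rho_\epsilon\le e^{-(\omega-o(1))m_\epsilon}.$$

**Lower bound.** Let $\Pi_0=BB_1B_2$ and $e_n:=\min_{P\in\mathcal P_n}\|\Pi_0V-P\|_{L^1(\alpha)}$. Fix $\omega'>\omega$. We first show that $e_n>e^{-\omega'n}$ for large $n$.

Apply Markov's inequality to the differences of successive best uniform approximants of $\Pi_0V$. By Siciak's theorem, these approximants then converge geometrically in $C^1(\mathcal X)$. So, for a constant $K$, some $Q\in\mathcal P_{Kn}$ is within $e^{-\omega'n}$ of $\Pi_0V$ in $C^1(\mathcal X)$. If $P$ attains $e_n$, applying (7) to $Q-P$ gives

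$$\|\Pi_0V-P\|_{C^1(\mathcal X)}\le n^C(e_n+e^{-\omega'n}).$$

If $e_n\le e^{-\omega'n}$, then $|P(0)|\le C$ and $\|\nabla(V-P/\Pi_0)\|_\alpha\le n^Ce^{-\omega'n}$. For large $n$, this contradicts Lemma B.1 applied with an exponent in $(\omega,\omega')$.

Now take $n=\lceil(1+\delta)m_\epsilon\rceil$. By the Hahn–Banach theorem, there is a function $\psi$ with

$$|\psi|\le1,\qquad\int\psi P\,d\alpha=0\quad(P\in\mathcal P_n),\qquad\int\psi\,\Pi_0V\,d\alpha=e_n .$$

Put $\zeta=\int\psi\,\Pi_0\,d\alpha$, $s=1/(2\|\Pi_0\|_{\mathcal X})$ and $\sigma=s(\zeta-\psi\,\Pi_0)\,\alpha$. Then $\alpha+\sigma$ is a probability measure, and $|\zeta|\le(C/n)^{n/2}$ by (8).

Let $B_*$ be any of $B,B_1,B_2$, and let $\phi$ lie in the unit ball of the corresponding Fock space. The function $\phi\,\Pi_0/B_*$ is entire and bounded by $Ce^{C|z|^2}$, and $\psi\alpha$ annihilates its Taylor polynomial of degree $n$. By (8), the dual norm of $\sigma/B_*$ is at most $(C/n)^{n/2}$. For small $\epsilon$, (5) and (3) therefore give

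$$\mathcal S_\gamma(\alpha+\sigma,\alpha)\le(C/n)^n\le\epsilon,\qquad\mathcal F(\alpha+\sigma)\le\mathcal F(\alpha)-se_n+(C/n)^{n/2}.$$

Thus $\Delta_\epsilon\ge c\,e^{-\omega'(1+\delta)m_\epsilon}$. Letting $\omega'\downarrow\omega$ and $\delta\downarrow0$ completes the proof. ∎

## C Appendix on Expressive Generators

### C.1 Proof of Theorem 5.1

For small $\theta$, the measure $\alpha_\theta$ lives in the closed unit neighborhood $\mathcal X'$ of $\mathcal X$. By dominated convergence,

$$\langle\varphi,\alpha_\theta-\alpha\rangle=\langle\nabla\varphi,v_\theta\rangle_\alpha+o(|\theta|)$$

uniformly over bounded subsets of $C^2(\mathcal X')$. Applying (3) and (5) on $\mathcal X'$ gives

$$h^\top\nabla F=\langle\nabla V,v_h\rangle_\alpha,\qquad h^\top\mathbf Hh\asymp\sup_{\|\phi\|_{\mathbb F}\le1}\langle\nabla(\phi/B),v_h\rangle_\alpha^2,\tag{10}$$

with constants independent of the generator. Recall also that $\mathcal D=\max_{h\neq0}(h^\top\nabla F)^2/h^\top\mathbf Hh$.

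**(i)** Let $l=\lfloor n/(1+\delta)\rfloor$, and let $\operatorname{pr}$ be the orthogonal projection onto $\mathcal T$. Take $P\in\mathcal P_l$ with $P(0)=0$, and apply Lemma B.1 with $\Pi_0=B$.

The field $\tilde W$ has degree at most $n$, so some $w\in\mathcal T$ satisfies $\|w-W\|_\alpha\le(2/n+e^{-l})\|W\|_\alpha$. Since $W=\Pi\nabla u$ and $c\le\Pi\le C$ on $\mathcal X$, for large $n$ we get

$$\langle\nabla u,w\rangle_\alpha\ge c\|\nabla u\|_\alpha^2,\qquad\|w\|_\alpha\le C\|\nabla u\|_\alpha .$$

Hence $\|\operatorname{pr}\nabla u\|_\alpha\ge c\|\nabla u\|_\alpha\ge e^{-Cl}$. In other words, $\operatorname{pr}\nabla V$ is at distance at least $e^{-Cl}$ from the subspace $\{\operatorname{pr}\nabla(P/B):P\in\mathcal P_l,\ P(0)=0\}$.

Normalize the component of $\operatorname{pr}\nabla V$ orthogonal to that subspace. This gives $v_h\in\mathcal T$ with

$$\|v_h\|_\alpha=1,\qquad\langle\nabla V,v_h\rangle_\alpha\ge e^{-Cl},\qquad\langle\nabla(P/B),v_h\rangle_\alpha=0\ \text{ for all such }P.$$

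Given $\|\phi\|_{\mathbb F}\le1$, let $P$ be the Taylor polynomial of degree $l$ of $\phi-\phi(0)B$. Then $P(0)=0$, and (8) gives $\|\nabla(\phi/B)-\nabla(P/B)\|_{\mathcal X}\le(C/l)^{l/2}$. By (10), $h^\top\mathbf Hh\le(C/l)^l$, and so $\mathcal D\ge(l/C)^l$. For large $n$ this exceeds $n^{(1-\delta)n}$, because $1/(1+\delta)>1-\delta$.

**(ii)** Here $\mathcal T=\mathcal P_n$, so (i) gives the lower bound. For $v_h\in\mathcal P_n$, let $Q$ be the primitive of $v_h$ with $Q(0)=0$, and put $\phi=QB$. By (7) and the coefficient bound of Appendix A.3,

$$|\phi(z)|\le C^n(1+|z|)^{n+1}e^{C|z|}\|v_h\|_\alpha.$$

The formula $\|\phi\|_{\mathbb F}^2=\frac2{\pi\gamma}\int_{\mathbb C}|\phi|^2e^{-2|z|^2/\gamma}$ then gives $\|\phi\|_{\mathbb F}\le(Cn)^{n/2}\|v_h\|_\alpha$. Since $(\phi/B)'=v_h$, (10) yields $h^\top\mathbf Hh\ge(Cn)^{-n}\|v_h\|_\alpha^2$. As $|h^\top\nabla F|\le C\|v_h\|_\alpha$, we conclude that $\mathcal D\le(Cn)^n$.

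**(iii)** For the quadratic cost, the Sinkhorn divergence equals the squared distance between the means plus the divergence between the centered measures. The second term does not depend on the bias.

Let $J$ be the Jacobian of the mean of $\alpha_\theta$, so that $Jh=\int v_h\,d\alpha$. The bias rows of $\mathbf H$ are then $2J$, and the bias component of $\nabla F$ is $2\int x\,d(\alpha-\beta)$. The bias rows of the equation $\mathbf H\mathbf d=-\sqrt{2/\mathcal D}\,\nabla F$ give the claim. ∎

## D Appendix on the Support

### D.1 Proof of Proposition 6.1

**Optimality.** Problem (1) is convex and $\alpha$ is strictly feasible. Hence there is $\lambda\ge0$ such that $\alpha_\epsilon$ minimizes $\mathcal F+\lambda\mathcal S_\gamma(\cdot,\alpha)$ and $\lambda\mathcal S_\gamma(\alpha_\epsilon,\alpha)=\lambda\epsilon$. Comparing with $\alpha$ gives $\lambda\epsilon\le\Delta_\epsilon$.

Let $A_1=B_{\alpha_\epsilon,\alpha_\epsilon}$ and $A_2=B_{\alpha_\epsilon,\beta}$, computed with $\gamma_0$. Let $A_3=B_{\alpha_\epsilon,\alpha_\epsilon}$ and $A_4=B_{\alpha_\epsilon,\alpha}$, computed with $\gamma$. Differentiate the Lagrangian along mixtures of $\alpha_\epsilon$ with Dirac masses, using (3). This shows that every point of $\operatorname{supp}\alpha_\epsilon$ minimizes, over $\mathcal X$, the function

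$$U=\gamma_0\log(A_1/A_2)+\lambda\gamma\log(A_3/A_4).$$

The field $\Psi:=A_1A_2A_3A_4\nabla U$ is entire.

**Bounding $\Psi$ from above.** Write $A_4\nabla A_3-A_3\nabla A_4=A_4\nabla(A_3-A_4)-(A_3-A_4)\nabla A_4$. Then (4) and Cauchy's estimates give

$$|\Psi(z)|\le C(1+\lambda\sqrt\epsilon)\,e^{C|z|^2}\le C\Gamma e^{C|z|^2}.\tag{11}$$

**Bounding $\Psi$ from below.** Fix $\alpha_*\in\mathcal K$, and take a loop $\mathcal L$ from Lemma 3.2 for $\alpha_*$, with $\Pi=BB_1B_2$. The form $\frac{A_3}{A_4}\,d\log\frac{A_3}{A_4}=d\frac{A_3}{A_4}$ is exact, so the multiplier drops out of the following integral:

$$\oint_{\mathcal L}\frac{A_3}{A_4}\,dU=\gamma_0\oint_{\mathcal L}\frac{A_3}{A_4}\,d\log\frac{A_1}{A_2}.$$

As $(\alpha,\epsilon)\to(\alpha_*,0)$, we have $\alpha_\epsilon\to\alpha_*$. Thus $A_1,A_2,A_3,A_4$ converge locally uniformly to the functions $B_1,B_2,B,B$ of $\alpha_*$, which do not vanish on $\mathcal L$. The right-hand side tends to $\oint_{\mathcal L}dV\neq0$.

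It follows that $\max_{\mathcal L}|\Psi|\ge c$ for $\alpha$ near $\alpha_*$ and $\epsilon$ small. By compactness of $\mathcal K$, there are uniform $R,c,\epsilon_0>0$ with

$$\max_{|z|\le R}|\Psi|\ge c.\tag{12}$$

**Counting zeros.** Let $\psi$ be entire in one variable, with $|\psi(\zeta)|\le\Gamma'e^{C|\zeta|^2}$. Suppose that a fixed disc $\{|\zeta|\le R'\}$ contains $M\ge1$ zeros $\zeta_i$ and a point where $|\psi|\ge1$. Apply the maximum principle to $\psi/\prod_i(\zeta-\zeta_i)$ on the disc of radius $R'+\sqrt M$. This gives $(2R')^{-M}\le\Gamma'e^{CM}M^{-M/2}$, that is,

$$M\log M\le2\log\Gamma'+CM.\tag{13}$$

**The case $q=1$.** Take any $N$ points of the support. At least $N-2$ are interior minima of $U$, and Rolle's theorem gives $N-1$ further zeros of $U'$ between them. So $\Psi$ has at least $2N-3$ zeros in $\mathcal X$. By (11)–(13), $N\log N\le\log\Gamma+CN$. In particular, the support is finite and $N\log N\le C(1+\log\Gamma)$.

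**The case $q\ge2$.** Let $\psi$ be a component of $\Psi$ satisfying (12), with a smaller $c$. It vanishes at every support point in the interior of $\mathcal X$.

We claim that every fixed closed real ball $O$ contains a point where $|\psi|\ge c\,\Gamma^{-C}$. Indeed, (8), (11) and the Bernstein–Walsh inequality for $O$ give

$$c\le C^n\big(\max_O|\psi|+\Gamma(C/n)^{n/2}\big)\qquad\text{for all }n\ge1,$$

and it suffices to take $n=\lceil\log\Gamma\rceil+n_0$ with $n_0$ a large constant.

Choose such points $y_1,\dots,y_q$ in unit balls centered at distance $L$ along the coordinate axes. For a large constant $L$, every $x\in\mathcal X$ and unit vector $\nu$ satisfy $|\nu\cdot(x-y_j)|\ge|x-y_j|/(2\sqrt q)$ for some $j$. By (13), each line through a $y_j$ meets $Z:=\{\psi=0\}\cap\mathcal X$ in at most $M$ points, where $M\log M\le C(1+\log\Gamma)$.

The set $Z$ lies in a countable union of smooth hypersurfaces, because at each zero some partial derivative of $\psi$ vanishes and has nonzero gradient. At each point of such a hypersurface in $\mathcal X$, one of the radial projections $x\mapsto(x-y_j)/|x-y_j|$ has tangential Jacobian at least $c$. The area formula gives $\mathcal H^{q-1}(Z)\le CM$. Adding $\mathcal H^{q-1}(\partial\mathcal X)\le C$ completes the proof. ∎

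### D.2 Proof of Theorem 6.2

We have $\Gamma\le C/\sqrt\epsilon$. Proposition 6.1 with $\mathcal K=\{\alpha\}$ therefore gives $N\le Cm_\epsilon$ in general, and $N\le(\frac12+o(1))m_\epsilon$ for $q=1$.

**Lower bound in (i).** Suppose a measure $\alpha'$ in the ball has at most $m_\epsilon/2$ support points. Let $Q$ be the monic polynomial with these roots, and let $P=Q^2$. Then $\langle P/B,\alpha'\rangle=0$, while $\langle P/B,\alpha\rangle\ge m_\epsilon^{-C}\|P\|_{\mathcal X}$ by (7). This contradicts (9) for small $\epsilon$.

**The arcsine law.** Let $\nu$ be a subsequential limit of $\frac1N\sum_i\delta_{x_i}$, and put $p(x)=\int\log|x-y|\,d\nu(y)$. Among probability measures on $[-1,1]$, the arcsine law is the unique maximizer of $\iint\log|x-y|\,d\nu\,d\nu$, with value $-\log2$ (Saff and Totik, 1997). It therefore suffices to show that $p\ge-\log2$ on $\operatorname{supp}\nu$.

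Suppose not. By upper semicontinuity, there are $\delta>0$ and a closed interval $I\subseteq[-1,1]$, which is a relative neighborhood of a point of $\operatorname{supp}\nu$, such that $p\le-\log2-2\delta$ on $I$. Along the subsequence, $I$ contains at least $cN$ of the $x_i$.

Let $r$ be the smallest even integer with $n:=2N-r\le m_\epsilon$. The two bounds on $N$ give $0<r=o(N)$. Choose a set $E$ of $r$ support points in $I$, and define

$$P(x)=\prod_{i=1}^N(x-x_i)^2\Big/\prod_{y\in E}(x-y).$$

This polynomial is monic of degree $n$, vanishes on $\operatorname{supp}\alpha_\epsilon$, and is nonnegative outside $I$.

Its normalized zero counting measure tends to $\nu$. The logarithmic potential is jointly upper semicontinuous in the point and the measure, so eventually $\max_I|P|\le2^{-n}e^{-\delta n}$. On the other hand, Chebyshev's bound for monic polynomials gives $\|P\|_{\mathcal X}\ge2^{-n}$. By (7),

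$$\langle P/B,\alpha-\alpha_\epsilon\rangle\ge\int\frac{|P|}B\,d\alpha-C\max_I|P|\ge\big(n^{-C}-Ce^{-\delta n}\big)\|P\|_{\mathcal X}.$$

This contradicts (9).

**Lower bound in (ii).** By uniqueness, $\alpha_\epsilon$ is radial. Suppose its support contains only $J\le m_\epsilon/100$ spheres with radii $r_j>1/2$. Put $L=\lfloor m_\epsilon/4\rfloor$ and

$$P(x)=|x|^{2L}\prod_{j=1}^J(|x|^2-r_j^2)^2.$$

Then $P\ge0$, $\deg P\le m_\epsilon$, and $P\le4^{-L}$ on the support. Chebyshev's bound in the variable $|x|^2\in[1/2,1]$ gives $\|P\|_{\mathcal X}\ge2^{-L}8^{-2J}$. Hence

$$\langle P/B,\alpha_\epsilon\rangle\le C2^{6J-L}\|P\|_{\mathcal X},\qquad\langle P/B,\alpha\rangle\ge m_\epsilon^{-C}\|P\|_{\mathcal X},$$

which again contradicts (9). So the support contains more than $m_\epsilon/100$ spheres of radius above $1/2$. ∎

### D.3 Proof of Corollary 6.3

By Proposition 6.1, for large $s$ each counted step decreases the loss by at least $\sqrt\epsilon\,s^{cs}$. All decreases are nonnegative, and their sum is at most $\mathcal F(\alpha^0)\le C$. This gives the bound, after reducing $c$.

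The map $\alpha\mapsto a$ of Appendix A.1 is continuous for $\|\cdot\|_k$ by (6), and it is injective because $\alpha=(k*a)\,a$. The translates of $\beta$ in $\mathcal M_1^+(\mathcal X)$ form a compact set that does not contain $\alpha^0$. Let $a^0$ be the image of $\alpha^0$. For small $r>0$, the compact set $\mathcal K=\{\alpha:\|a-a^0\|_k\le r\}$ therefore contains no translate of $\beta$. By (6), each step moves $a$ by at most $\sqrt{2\epsilon/\gamma}$, so $\alpha^t\in\mathcal K$ for all $t\le r\sqrt{\gamma/(2\epsilon)}$. ∎
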